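\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{keybox}{colframe=blue!60,colback=blue!4,boxrule=0.5pt,arc=5pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\MAE}{\mathcal{L}_{\mathrm{MAE}}}
\newcommand{\dt}{\Delta t}
\newcommand{\agg}{f^{\mathrm{agg}}}
\newcommand{\up}{f^{\mathrm{up}}}

\title{A short proof of out-of-distribution generalisation\\
for finite volume Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
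\maketitle

\begin{abstract}
Garnier, Viquerat and Hachem state that a deep Graph Neural Network (GNN) whose
$L_0$-regularised loss on two-cell meshes is below $\varepsilon$ reproduces the
finite volume scheme for the heat equation on every mesh, with error below
$2\varepsilon(1+2/\dt)$. We prove this in a few lines, for every depth and
width, under a condition on the data that is necessary and that their proof
already assumes. The proof also shows that the statement is degenerate: only
the zero network can satisfy its hypothesis. We therefore also treat the
version at which their argument is aimed, where the loss is close to its
minimum. That version is false when biases are trainable. We prove it, with the
same bound, for bias-free networks, after adding three mirrored training graphs
and dividing the loss tolerance by the size of the dataset. The idea is that
the output lies between two linear forms, each determined by four training
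values.
\end{abstract}

\section{Introduction}

\paragraph{Learning a scheme from two cells}
A finite volume (FV) step adds up fluxes across the faces of a cell, much as a
message-passing layer adds up messages at a node. A network trained on a single
pair of cells might therefore be correct on all meshes. The main theorem of
Garnier, Viquerat and Hachem \cite[Theorem~4.3]{GVH} asserts this for deep ReLU
networks, when each non-zero parameter adds a penalty $\eta$ to the loss. Their
argument constructs a sparse exact network, bounds the number of parameters
from below, identifies the minimum of the loss, and then estimates products of
weights sign by sign.

\paragraph{What does a small loss imply?}
The printed hypothesis is that the loss is below some $\varepsilon<\eta$. This
leaves no room for even one non-zero parameter, so none of those four steps is
needed. It also means that the printed theorem says nothing about a network
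that has learned something. The appendix of \cite{GVH} works with a more useful
hypothesis, namely a loss within $\varepsilon$ of the minimum. We treat both
readings. The second cannot be proved in the generality claimed, because it is
false there, and we prove a corrected form of it.

\paragraph{Contributions and outline.}
We prove three results, using no lemma from \cite{GVH}.

\begin{keybox}
\begin{enumerate}
\item The printed theorem has a direct proof, with its original constant, on
every dataset for which it is true (Theorem~\ref{thm:printed}).
\item With trainable biases and at least one hidden layer per MLP,
\emph{every} network of nearly minimal loss fails to generalise
(Proposition~\ref{prop:bias}).
\item Without biases, and with mirrored corner cases, every network of nearly
minimal loss does generalise (Theorem~\ref{thm:near}). One linear interpolation
replaces the estimates on products of weights.
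\end{enumerate}
\end{keybox}

Sections~\ref{sec:fv} and~\ref{sec:gnn} fix the notation.
Section~\ref{sec:results} states the results and Section~\ref{sec:related}
discusses earlier work. The proofs are in the appendices.

\section{Numerical framework}
\label{sec:fv}

\subsection{The scheme}

Consider the heat equation $\partial_tT=\alpha\nabla^2T+S$ with a fixed
timestep $\dt>0$. We identify a mesh with its dual graph $\G$. Cell $i$ has
volume $V_i$, temperature $T_i$ and source $S_i$. Adjacent cells $i\sim j$
share a face of size $A_{ij}$, and their centroids are at distance
$\delta_{ij}$. The first-order FV update is
\begin{equation}
\F(\G)_i=T_i+\dt\,S_i+\frac{\dt}{V_i}\sum_{j\sim i}\beta_{ij},
\qquad
\beta_{ij}=\alpha\frac{A_{ij}}{\delta_{ij}}(T_j-T_i).
\end{equation}
As in the proofs of \cite{GVH}, there are no boundary terms and we take
$\alpha=1$. Theorem~\ref{thm:printed} and its proof are unchanged for other
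values of $\alpha$.

\subsection{Admissible graphs}

Throughout, as in \cite{GVH}, graphs have normalised data and satisfy the
Fourier condition:
\begin{equation}
\label{eq:adm}
|T_i|\le1,\qquad |S_i|\le1,\qquad
\frac{\dt}{V_i}\sum_{j\sim i}\alpha\frac{A_{ij}}{\delta_{ij}}\le1
\qquad\text{for all }i.
\end{equation}
We call such graphs \emph{admissible}. On them, $\F(\G)_i-\dt\,S_i$ is a convex
combination of temperatures, so
\begin{equation}
\label{eq:max}
|\F(\G)_i|\le1+\dt .
\end{equation}

\section{Graph neural networks}
\label{sec:gnn}

Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. An $m$-layer MLP of width $d$ is a
composition of $m$ affine maps, separated by layers of $d$ hidden neurons that
apply $t\mapsto t^+$.

\begin{definition}[Message passing GNN]
\label{def:gnn}
Set $e^0_{ij}=\beta_{ij}$ and $h^0_i=(T_i,\dt\,S_i)$. For $l=1,\dots,L$, let
\[
e^l_{ij}=\agg_l(e^{l-1}_{ij}),\qquad
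z^l_i=\frac{\dt}{V_i}\sum_{j\sim i}e^l_{ij},\qquad
h^l_i=\up_l(h^{l-1}_i,z^l_i),
\]
where $\agg_l$ and $\up_l$ are scalar-valued $m$-layer MLPs of width $d$. The
output is $\M_\theta(\G)_i=h^L_i$, where $\theta$ lists all weights and biases.
\end{definition}

The first block is the one analysed in \cite{GVH}. That paper does not spell
out how its simplified features reach the later blocks. We pass on the updated
edge and node features, following the description of graph net blocks in
\cite[Section~3.1]{GVH}. Theorem~\ref{thm:printed} does not depend on this
convention, since it only uses that $\theta=0$ gives the output $0$.

For a training set $\mathcal D$ of $n$ two-node graphs and $\eta>0$, the loss is
\begin{equation}
\Loss(\theta)=\MAE(\theta)+\eta\|\theta\|_0,\qquad
\MAE(\theta)=\frac1{2n}\sum_{\G\in\mathcal D}\sum_{i=1}^2
|\M_\theta(\G)_i-\F(\G)_i|,
\end{equation}
where $\|\theta\|_0$ is the number of non-zero parameters.

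\section{Out-of-distribution generalisation for the heat equation}
\label{sec:results}

\subsection{Training dataset}

Let $G(T_1,T_2,S_1,S_2)$ consist of two adjacent equilateral triangles of side
$2$, with data in $[-1,1]$. Here $V_i=A_{12}/\delta_{12}=\sqrt3$, so the label
of node $1$ is $T_1+\dt\,S_1+\dt(T_2-T_1)$ and the Fourier condition reads
$\dt\le1$. The training set is any collection of $n$ such graphs that contains
the four corner cases of \cite{GVH},
\[
G(0,0,0,0),\qquad G(1,1,0,0),\qquad G(0,0,1,1),\qquad G(0,1,0,0).
\]
We write $\mu=\MAE(0)$ for the mean absolute value of the labels, and
\[
\mu_*=\frac{\dt(1+\dt)}{2(2+\dt)},\qquad N=2m(L+1)+4 .
\]
The number $N$ is called $N_{sparse}$ in \cite{GVH}.

\subsection{Generalisation from a small loss}

\begin{keybox}
\begin{theorem}[Out-of-distribution generalisation]
\label{thm:printed}
Let $L,m,d$ be arbitrary, with biases allowed, and suppose that
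$\mu\ge\min(\eta,\mu_*)$. If $0<\varepsilon<\eta$ and
$\Loss(\theta)<\varepsilon$, then at every node $i$ of every admissible graph
$\G$,
\begin{equation}
\label{eq:bound}
|\M_\theta(\G)_i-\F(\G)_i|<2\varepsilon\Big(1+\frac2{\dt}\Big).
\end{equation}
If instead $\mu<\min(\eta,\mu_*)$, this implication fails for some
$\varepsilon$ and $\theta$.
\end{theorem}
\end{keybox}

This is Theorem~4.3 of \cite{GVH}, together with its exact range of validity.
The proof, in Appendix~\ref{app:printed}, observes that $\theta=0$ and applies
\eqref{eq:max}.

\begin{remark}
The condition on $\mu$ is not displayed in \cite[Theorem~4.3]{GVH}, but the
proof given there assumes more. It relies on \cite[Theorem~C.5]{GVH}, which
requires
\begin{equation}
\label{eq:eta}
\eta<\frac{C(K)}{N-K}\qquad\text{for all }K<N,
\end{equation}
where $C(K)$ is the least value of $\MAE$ with $K$ non-zero parameters. The
case $K=0$ alone gives $\eta<\mu/N$. Moreover, the corner cases ensure that
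$\mu\ge3/(2n)$. Our condition is thus automatic when $\eta\le3/(2n)$, which
covers the values $n=100$ and $\eta=10^{-3}$ used in \cite{GVH}. Whenever
$\eta\le\mu$, however, no network at all meets the hypothesis on the loss.
\end{remark}

\subsection{Generalisation from a nearly minimal loss}

Theorems~C.5 and~C.6 of \cite{GVH} work with the hypothesis
$\Loss(\theta)\le\eta N+\varepsilon$, where $\eta N$ is claimed to be the
minimum of the loss. Biases make this claim false.

\begin{proposition}[Biases prevent generalisation]
\label{prop:bias}
Allow biases, and fix any training set and any $\eta>0$.
\begin{enumerate}
\item[(i)] There are networks with $m(L+1)+4<N$ non-zero parameters, zero
training error, and arbitrarily large error on a fixed admissible graph.
\item[(ii)] If $m\ge2$, every $\theta$ with $\Loss(\theta)<\inf\Loss+\eta$ has
an error of at least $\min(\dt,1/4)$ on some admissible graph.
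\end{enumerate}
\end{proposition}

By (i), the parameter lower bound of \cite[Lemma~C.4]{GVH} fails and no
$\eta>0$ satisfies all of \eqref{eq:eta}. The appendix version of the theorem
is therefore vacuous with \eqref{eq:eta} and false without it. By (ii),
replacing $\eta N$ with the true infimum does not help.

The final computation of \cite{GVH} sets all biases to zero. We make this part
of the model, and replace \eqref{eq:eta} with an explicit bound.

\begin{keybox}
\begin{theorem}[Generalisation near the minimum]
\label{thm:near}
Consider bias-free networks with $L\ge1$ and $m,d\ge2$. Suppose that the
training set also contains $G(-1,-1,0,0)$, $G(0,0,-1,-1)$ and $G(0,-1,0,0)$,
and that
\[
0<\varepsilon<\eta\le\frac{\min(\dt,1-\dt)}{2n(N+1)} .
\]
Then $\min\Loss=\eta N$. The bound \eqref{eq:bound} holds at every node of
every admissible graph if either
\begin{enumerate}
\item[(a)] $\Loss(\theta)<\eta N+\varepsilon/n$, or
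\item[(b)] $\Loss(\theta)\le\eta N+\varepsilon$ and the error is below
$\varepsilon$ at each node of the corner cases and their mirror images.
\end{enumerate}
\end{theorem}
\end{keybox}

Case (b) matches the computation in \cite{GVH}, which uses $\varepsilon$ as a
bound on individual training errors. Case (a) only assumes a bound on their
mean. The proof is in Appendix~\ref{app:near}. Remark~\ref{rem:sharp} shows
that the four original corner cases are not enough, and that a factor of order
$n$ in (a) is unavoidable.

\section{Related Work}
\label{sec:related}

\paragraph{Sparsity and extrapolation}
The statement, the corner cases and the exact network with $N$ weights come
from \cite{GVH}. We know of no other proof of their theorem. The strategy of
counting parameters, so that an $L_0$ penalty forces the structure of the
network, is due to Nerem, Chen, Dasgupta and Wang \cite{NCDW}, who used it for
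the Bellman--Ford algorithm. Their theorem measures the loss from its minimum,
and their bound carries a factor counting the training nodes.
Theorem~\ref{thm:near} follows that formulation, and Lemma~\ref{lem:count}
follows that strategy. What we add to it is the comparison with two linear
forms in Lemma~\ref{lem:between}.

\paragraph{Other guarantees and obstructions}
Wittig et al.\ \cite{W} obtain extrapolation by penalising a Lipschitz
certificate and training on a cover of the input space. They also give a
differentiable penalty for Bellman--Ford. These losses differ from the one
studied here. Yehudai et al.\ \cite{Y} show that a GNN can fit small graphs and
fail on larger ones whose local structure is different.

\paragraph{Elementary facts on ReLU networks}
We use three standard facts. The identity can be written $t=t^+-(-t)^+$
\cite[Lemma~5.1]{PZ}. A bounded signal passes unchanged through a ReLU after a
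large shift, a device used for instance in \cite{HS}. A bias-free ReLU network
$f$ is positively homogeneous, meaning that $f(\lambda y)=\lambda f(y)$ for
$\lambda\ge0$; see for instance \cite{HR}.

\section{Conclusion}

The printed theorem of \cite{GVH} follows from the integrality of
$\|\theta\|_0$ and the discrete maximum principle. Its version near the minimum
of the loss fails with biases, because a shift fits finite data with fewer
parameters than a second path does. Without biases, data of both signs force
two paths, and these confine the output between two linear forms. Our results
concern the $L_0$ loss. They do not address $L_1$ training or the symbolic
regression experiments of \cite{GVH}.

\appendix

\section{Small loss: proof of Theorem~\ref{thm:printed}}
\label{app:printed}

\begin{proof}
Since $\eta\|\theta\|_0\le\Loss(\theta)<\eta$, we have $\theta=0$. Hence
$\M_\theta=0$ and $\mu=\Loss(\theta)<\varepsilon<\eta$. The condition on $\mu$
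now gives $\mu_*\le\mu<\varepsilon$. By \eqref{eq:max},
\[
|\M_\theta(\G)_i-\F(\G)_i|\le1+\dt
=2\mu_*\Big(1+\frac2\dt\Big)<2\varepsilon\Big(1+\frac2\dt\Big).
\]
For the converse, take $\theta=0$ and $\mu<\varepsilon<\min(\eta,\mu_*)$. The
loss is below $\varepsilon$, but the error on $G(1,1,1,1)$ is
$1+\dt>2\varepsilon(1+2/\dt)$.
\end{proof}

\section{Nearly minimal loss: proof of Theorem~\ref{thm:near}}
\label{app:near}

\paragraph{Proof sketch}
\begin{enumerate}
\item One ReLU neuron cannot carry both signs. This accounts for all $N$
weights (Lemma~\ref{lem:count}).
\item The output then lies between two linear forms (Lemma~\ref{lem:between}).
\item Each form agrees with the network at four training nodes, and is
therefore close to $\F$.
\end{enumerate}

Define the \emph{state} of a node $i$ as
\[
x=(T_i,\dt\,S_i,q_+,q_-),\qquad
q_\pm=\frac{\dt}{V_i}\sum_{j\sim i}\beta_{ij}^\pm .
\]
The scheme is the linear form $\F(x)=T_i+\dt\,S_i+q_+-q_-$, and \eqref{eq:adm}
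gives $q_++q_-\le2$. The corner cases and their mirror images contain eight
nodes, which we name by their states:
\[
\begin{array}{llll}
x_1=(1,0,0,0), & x_2=(0,\dt,0,0), & x_3=(0,0,\dt,0), & x_4=(1,0,0,\dt),\\[2pt]
\bar x_1=(-1,0,0,0), & \bar x_2=(0,-\dt,0,0), & \bar x_3=(0,0,0,\dt), &
\bar x_4=(-1,0,\dt,0).
\end{array}
\]
The labels in the first row are $1,\dt,\dt,1-\dt$, and those in the second row
are their negatives. We write $\M$ for the output at a node, and say that a
network \emph{respects signs} if $\M(x_k)>0>\M(\bar x_k)$ for $k=1,2,3$.

\subsection{Counting the weights}

At a node of $G(T_1,T_2,S_1,S_2)$, the GNN is a feed-forward network with three
inputs $T$, $\dt\,S$ and $\beta$. We assign groups of weights to each input.
\begin{itemize}
\item The input $T$ has $mL$ groups: the matrices of the MLPs $\up_l$, keeping
in each first matrix only the column that reads $T$ (if $l=1$) or $h^{l-1}$ (if
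$l>1$).
\item The input $\dt\,S$ has one group: the column that reads it.
\item The input $\beta$ has $m+1$ groups: the $m$ matrices of $\agg_1$, and the
union of the columns that read $z^1,\dots,z^L$.
\end{itemize}
These $N/2$ groups are disjoint. Every path from an input to the output meets
each group of that input.

\begin{lemma}
\label{lem:count}
Let $m\ge2$. A bias-free network that respects signs has $\|\theta\|_0\ge N$.
If equality holds, then at every node of every graph
\begin{equation}
\label{eq:form}
\M=\psi(u_1\ell_1^++u_2\ell_2^+),
\end{equation}
where $u_1,u_2$ are constants, $\ell_1,\ell_2$ are linear forms in
$y=(T,\dt\,S,z^1)$, and $\psi:\R\to\R$ is positively homogeneous.
\end{lemma}

\begin{proof}
Vary one input and set the other two to zero. The output takes both signs, so
some path of non-zero weights joins this input to the output. No hidden neuron
lies on all such paths. Otherwise, as there are no biases, the output would be
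a positively homogeneous function of that neuron's value $t\ge0$. It would thus
equal $ct$ for a constant $c$, and could not change sign.

Since $m\ge2$, every weight is attached to a hidden neuron. Hence each group of
this input has at least two weights on such paths, and if it has exactly two,
they share no hidden neuron. This gives $\|\theta\|_0\ge N$.

If equality holds, each group has exactly two such weights and all other
weights vanish. In particular $\agg_l=0$ for $l\ge2$, so the later blocks apply
a positively homogeneous map $\psi$ to $h^1$ (the identity if $L=1$). Within
$\up_1$, the non-zero weights in the groups of $T$ form two paths with no
common hidden neuron, and matrices $2,\dots,m$ have no other non-zero entry.
Each path multiplies the value $\ell_k^+$ of its first neuron by a constant
$u_k$.
\end{proof}

\subsection{Two linear forms}

\begin{lemma}
\label{lem:between}
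In the equality case of Lemma~\ref{lem:count}, there are linear forms $P,Q$ in
the state such that:
\begin{enumerate}
\item[(i)] at every node, $\M=P^+$ if $Q\ge0$, and $\M=-Q^-$ if $P\le0$;
\item[(ii)] at every node, $\M$ lies between $P$ and $Q$;
\item[(iii)] $\M(x_k)=P(x_k)$ and $\M(\bar x_k)=Q(\bar x_k)$ for $k=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression \eqref{eq:form} takes both signs. Hence $u_1u_2<0$, and $\psi$,
which is linear on each half-line, is strictly monotone. Number the paths so
that $\psi(u_1)>0>\psi(u_2)$, and set
\[
P=\psi(u_1)\,\ell_1,\qquad Q=\psi(u_2)\,\ell_2 .
\]
These forms are linear in $y$. They are also linear in the state, because
homogeneity gives $z^1=\agg_1(1)\,q_++\agg_1(-1)\,q_-$.

We have $\psi(u_1\ell_1^+)=P^+$ and $\psi(u_2\ell_2^+)=-Q^-$. As $Q\ge0$ means
$\ell_2^+=0$, and $P\le0$ means $\ell_1^+=0$, this proves (i). A sum of two
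numbers of opposite signs lies between them, so the monotonicity of $\psi$
gives
\begin{equation}
\label{eq:between}
-Q^-\le\M\le P^+ .
\end{equation}
This is (ii) when $Q<0<P$. In the other cases, (ii) follows from (i).

For (iii), the vectors $y$ at $x_k$ and $\bar x_k$ lie on the $k$-th coordinate
axis and give outputs of opposite signs. By homogeneity, they are negative
multiples of each other. From \eqref{eq:between} we get $P(x_k)>0>Q(\bar x_k)$.
Therefore $Q(x_k)>0>P(\bar x_k)$, and (i) applies.
\end{proof}

\subsection{Interpolation}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $E=2n\MAE(\theta)$ be the sum of the errors at all training nodes. Both (a)
and (b) imply $\Loss(\theta)<\eta(N+1)$, so
\[
\|\theta\|_0\le N\qquad\text{and}\qquad E<\min(\dt,1-\dt).
\]
The output thus has the sign of the label at all eight nodes $x_k,\bar x_k$. By
Lemma~\ref{lem:count}, $\|\theta\|_0=N$.

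In particular, no loss is below $\eta N$. This value is attained: use
$t=t^+-(-t)^+$ to let $\agg_1$ copy its input ($2m$ weights), $\up_1$ add its
three inputs ($2m+4$ weights), and each later $\up_l$ copy $h^{l-1}$ ($2m$
weights each). This network computes $\F$ with $N$ weights.

Take $P$ and $Q$ from Lemma~\ref{lem:between}. Since $x_4=\bar x_3-\bar x_1$
and $\bar x_4=x_3-x_1$, part (iii) gives
\begin{align*}
Q(x_4)&=\M(\bar x_3)-\M(\bar x_1)\ge1-\dt-E>0,\\
P(\bar x_4)&=\M(x_3)-\M(x_1)\le-(1-\dt)+E<0 .
\end{align*}
As $\M(x_4)>0>\M(\bar x_4)$, part (i) shows that (iii) also holds for $k=4$.

Now let $x=(T,\dt\,S,q_+,q_-)$ be the state of a node in an admissible graph.
Then
\begin{align*}
x&=\Big(T-\frac{q_-}{\dt}\Big)x_1+S\,x_2+\frac{q_+}{\dt}\,x_3
   +\frac{q_-}{\dt}\,x_4\\
 &=-\Big(T+\frac{q_+}{\dt}\Big)\bar x_1-S\,\bar x_2+\frac{q_-}{\dt}\,\bar x_3
   +\frac{q_+}{\dt}\,\bar x_4 .
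\end{align*}
Apply $P-\F$ to the first line and $Q-\F$ to the second. Each result has the
form $\sum_kc_kr_k$, where the $r_k$ are the signed errors at four distinct
training nodes. Since $|T|,|S|\le1$ and $q_++q_-\le2$,
\[
\max_k|c_k|\le1+\frac2\dt,\qquad \sum_k|c_k|\le2\Big(1+\frac2\dt\Big).
\]
In case (a) we have $\sum_k|r_k|\le E<2\varepsilon$, and in case (b) we have
$\max_k|r_k|<\varepsilon$. In both cases, $P(x)$ and $Q(x)$ are at distance
less than $2\varepsilon(1+2/\dt)$ from $\F(x)$. So is $\M$, which lies between
them.
\end{proof}

\section{Why the hypotheses are needed}
\label{app:counter}

This appendix is not used in the proofs of the two theorems.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(i) Let $B\ge2\sqrt3/\dt$. Give $\agg_1$ a single path of unit weights, with
bias $B$ in its first affine map. Let $\up_1$ add its three inputs and pass the
sum along a single path of unit weights. Let each later $\up_l$ pass $h^{l-1}$
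along such a path. Put the bias $-B\dt/\sqrt3$ on the final output, and set all
other parameters to zero. The number of non-zero parameters is
\[
(m+1)+(m+2)+m(L-1)+1=m(L+1)+4 .
\]
At a training node, the ReLUs on these paths receive $\beta+B$ or
$\F+B\dt/\sqrt3$. Both are non-negative, since $|\beta|\le2\sqrt3$ and
$|\F|\le2$. The output is therefore exactly $\F$. On two adjacent unit squares
with zero data, $\F=0$ while the output is $B\dt(1-1/\sqrt3)$, which is
unbounded in $B$.

(ii) By (i), $\|\theta\|_0\le m(L+1)+4$. Suppose that all errors on admissible
graphs are below $\min(\dt,1/4)$. Then the network respects signs, so every
group of Appendix~\ref{app:near} contains a non-zero weight. Of these groups,
$mL+2$ lie in the update MLPs. The final affine map needs a second non-zero
parameter, because a multiple of one ReLU does not change sign. This leaves at
most $m+1<2m$ parameters for $\agg_1$, so one of its matrices has a single
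non-zero entry. Thus $\agg_1(\beta)$ depends only on the value $t(\beta)\ge0$
of one hidden neuron.

The function $t$ is continuous and has finitely many affine pieces. Either it
is constant on a half-line, or it tends to $+\infty$ at both ends. We can
therefore find non-zero $\beta,\beta'$ with $t(\beta)=t(\beta')$ and either
$\beta'=2\beta$ or $\beta\beta'<0$. With $R=\max(|\beta|,|\beta'|)$, we have
$|\beta-\beta'|\ge R/2$.

Take two $\sqrt{\dt}\times R\sqrt{\dt}$ rectangles sharing a side of length
$R\sqrt{\dt}$, so that $A_{12}/\delta_{12}=R$ and $V_i=R\dt$. Set
$T_1=S_1=S_2=0$, and let $T_2$ be $\beta/R$ or $\beta'/R$. Both graphs are
admissible, and the network has the same output at node $1$ on both. The label
there is $T_2$, and the two labels differ by at least $1/2$. One error is
therefore at least $1/4$, a contradiction.
\end{proof}

\begin{remark}
\label{rem:sharp}
The extra data and the factor $n$ in Theorem~\ref{thm:near} cannot simply be
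dropped.

Suppose first that the training set consists of the four original corner cases,
whose labels are non-negative. Deleting the negative paths from the update MLPs
of the exact network gives $\F^+$, which fits these data with fewer than $N$
weights. Every bias-free network with $\Loss<\inf\Loss+\eta$ then has fewer
than $N$ weights. By Lemma~\ref{lem:count} it does not respect signs, so it has
an error of at least $\dt$.

Suppose next that the training set consists of the seven graphs required in
Theorem~\ref{thm:near} and $n-7$ graphs with $T_1=T_2$. In the exact network,
multiply the last matrix of $\agg_1$ by $1+\gamma$, with $\gamma>0$. The loss
becomes $\eta N+2\gamma\dt/n$. On two adjacent squares of side $\sqrt{\dt}$
with temperatures $1$ and $-1$, the error is $2\gamma$, which is $n/\dt$ times
the excess loss.
\end{remark}

\end{document}
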